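# Limits of local optimisation in approximate predictive control barrier function filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate predictive control barrier function (PCBF) filter replaces a prediction horizon by one-step optimisation of a learned function. Its stability guarantee assumes a global solution. We give systems on which no choice of that function, not even the exact PCBF, extends the guarantee to arbitrary local solutions.

First, consider dynamics $a(x)+Bu$ with $a$ a homeomorphism, polytopic inputs and a piecewise smooth learned function. An open dense set of states is then reached through inputs that are all locally optimal, so a descent solver started at the proposed input never intervenes. In a linear example, such inputs lead from the safe set to a dense subset of an obstacle.

Second, for any continuous dynamics, continuous learned function and positive constraint tolerance, local solutions can cause a collision whenever an obstacle forces a choice between left and right. We verify this condition for a miniature race car with one small obstacle.

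Third, in a planar example with $K$ uniformly random restarts per step and $T$ steps to choose a side, the best worst-case collision probability over all continuous learned functions is $2^{-K(T^2/2+O(T\log T))}$.

## I. INTRODUCTION

A safety filter receives a proposed input, about which nothing is assumed, and changes it when this is needed to keep the state within its constraints. Predictive filters decide by planning a backup trajectory. The predictive control barrier function (PCBF) of Wabersich and Zeilinger [1] measures the constraint violation of the best such plan.

Didier et al. [2] and Didier and Zeilinger [3] replace the PCBF by a learned regressor, so that only one step has to be predicted online. The closed loop is shown in [3] to be input-to-state stable (ISS) with respect to approximation errors and disturbances. One reason given there for learning a barrier function instead of a policy is that the policy can be discontinuous, as when a car must swerve either left or right.

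The ISS proof requires the largest one-step decrease of the regressor. Finding it is in general a non-convex problem, and the experiments in [2], [3] use the local solver IPOPT. In predictive control such a gap is usually harmless, because the shifted previous plan is available as a fallback [4]. The one-step filter stores no plan. One might hope to close the gap offline, by training more accurately, smoothing the regressor or penalising spurious local minima. We show that this is impossible in general.

*Contributions.* Our lower bounds hold without disturbances and for regressors of any size and accuracy.

1. For dynamics $a(x)+Bu$ with $a$ a homeomorphism, polytopic inputs and a piecewise smooth regressor, trajectories of locally optimal inputs reach an open dense set (Theorem 1). Among compact convex semi-algebraic input sets, this property characterises polytopes (Proposition 1). For a linear system, it lets a controller drive a safe state into an obstacle without any intervention, if a descent solver is started at the proposed input (Corollary 1).
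2. For continuous dynamics, a continuous regressor, any compact convex input set and any positive constraint tolerance, local optimality does not suffice to resolve a choice between left and right (Theorem 2). This applies to the car of [3], with its published parameters and one obstacle of radius 6 cm (Corollary 2).
3. For a planar linear system, we determine the best worst-case collision probability under uniformly random restarts, including the leading constant in its exponent (Theorem 3).

These results do not contradict the ISS theorem of [3], and we do not claim that its simulations are affected. They also leave room for well-chosen deterministic initial guesses (Remark 3). They show that a guarantee for local solvers must in general depend on the initialisation.

*Related Work.* Topological obstructions to safe continuous feedback are well known; see [5] and the references therein. The same continuity argument limits how quickly a physical device can make a binary decision [6], [7]. In continuous time, small measurement noise can hold a memoryless feedback at the boundary between two decisions [8], and barrier-based quadratic programs can create undesired equilibria [9]. Our setting has no noise, and local minimisers depend discontinuously on the state. Indeed, Proposition 2 gives a problem on which local solvers succeed and every continuous feedback fails.

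For a smooth one-parameter family of problems, Browder's theorem [10] provides a connected family of stationary points. These may be saddle points, which descent methods typically avoid [11]. We use only local minimisers, for which no connected family need exist. Lemma 2 overcomes this with a tolerance version of path following with jumps, an idea from parametric optimisation [12].

Recent learned filters check the barrier condition on sampled inputs and otherwise apply a fallback policy [13]. The lower bound in Theorem 3 covers uniform sampling, but not such a fallback. We are not aware of earlier lower bounds for locally solved safety filters that hold for every barrier function.

*Structure.* Section II recalls the PCBF, and Section III states the filter with a general solver. Section IV proves the two general obstructions. Section V treats the examples and random restarts.

*Notation.* Norms are Euclidean, $[\cdot]_+$ is the elementwise positive part, and $\mathbf 1$ is the vector of ones. Local minimisers are taken relative to the input set and need not be strict.

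## II. PRELIMINARIES

Consider
$$x(k+1)=f(x(k),u(k)),\qquad u(k)\in\mathcal U,\tag{1}$$
with $f$ continuous and $\mathcal U\subset\mathbb R^m$ non-empty, compact and convex. The state should remain in $\mathcal X=\{x\in\mathbb R^n\mid c_x(x)\le0\}$, where $c_x$ is continuous with compact sublevel sets. A $T$-step trajectory consists of inputs $u(0),\dots,u(T-1)$ and states $x(0),\dots,x(T)$ satisfying (1).

The PCBF design [1] uses a horizon $N$, tightenings $0=\Delta_0<\dots<\Delta_{N-1}$, a weight $\alpha_f>0$ and a terminal control barrier function $h_f$. The function $h_f$ is continuous, and its zero sublevel set is compact, control invariant and contained in $\{c_x\le-\Delta_{N-1}\mathbf 1\}$. On the rest of a larger compact sublevel set, $h_f$ can be decreased by a continuous positive amount. The PCBF is
$$h_{\rm PB}(x)=\min_{u_0,\dots,u_{N-1}\in\mathcal U}\ \alpha_f[h_f(x_N)]_++\sum_{i=0}^{N-1}\big\|[c_x(x_i)+\Delta_i\mathbf 1]_+\big\|,\tag{2}$$
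where $x_0=x$ and $x_{i+1}=f(x_i,u_i)$. Its safe set $\mathcal S_{\rm PB}=\{h_{\rm PB}=0\}$ consists of the states that admit a plan satisfying the tightened constraints and the terminal constraint.

## III. THE FILTER WITH A LOCAL SOLVER

A *regressor* is any continuous function $\hat h:\mathbb R^n\to\mathbb R$. We do not require it to approximate $h_{\rm PB}$. Write $\varphi_x(u)=\hat h(f(x,u))$, and fix $c_\Delta\in(0,1]$ and a tolerance $\eta\ge0$.

**Algorithm 1.** Given the state $x$ and a proposed input $u_{\rm p}$:

1. If $u_{\rm p}\in\mathcal U$ and $\varphi_x(u_{\rm p})\le0$, apply $u_{\rm p}$ and stop.
2. Obtain an input $u^\circ\in\mathcal U$ from a solver for
$$\min_{u\in\mathcal U}\varphi_x(u),\tag{3}$$
and set $d=\hat h(x)-\varphi_x(u^\circ)$.
3. Apply a solution of
$$\min_{u\in\mathcal U}\|u-u_{\rm p}\|\quad\text{s.t.}\quad\varphi_x(u)\le\hat h(x)-\min\{d,c_\Delta d\}+\eta.\tag{4}$$

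If $u^\circ$ is a global minimiser and $\eta=0$, this is Algorithm 1 of [3]. For sufficiently large $\alpha_f$, it is ISS whenever the error $\hat h-h_{\rm PB}$ is uniformly bounded on the PCBF domain and that domain is robustly invariant [3, Theorem 5]. In particular, the choice $\hat h=h_{\rm PB}$ renders $\mathcal S_{\rm PB}$ invariant. The tolerance is taken from [2, Section III-C]. With a global minimiser, it only adds $\eta$ to the one-step error bound.

We weaken only the solution of (3). Problem (4) is still solved exactly.

**Lemma 1.** If $u_{\rm p}\in\mathcal U$ and $\varphi_x(u_{\rm p})\le\varphi_x(u^\circ)+\eta$, then Algorithm 1 applies $u_{\rm p}$.

*Proof.* The right-hand side of the constraint in (4) is at least $\hat h(x)-d+\eta=\varphi_x(u^\circ)+\eta$. Hence $u_{\rm p}$ is feasible and has zero cost. ∎

**Definition 1 (Solvers).** A *local solver* may return any local minimiser of $\varphi_x$. A *descent solver* starts from an initial guess and moves only along a continuous path in $\mathcal U$ on which $\varphi_x$ strictly decreases.

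A descent solver cannot leave a local minimiser. If it is started at the proposed input, Lemma 1 therefore shows that every locally optimal proposal is applied unchanged.

## IV. MAIN THEORETICAL ANALYSIS

### A. Polytopic Input Constraints

**Assumption 1.** The dynamics are $f(x,u)=a(x)+Bu$ with a homeomorphism $a$ of $\mathbb R^n$. The set $\mathcal U$ is a polytope. The regressor is continuously differentiable on an open dense set $\mathcal G\subseteq\mathbb R^n$.

The last condition is what we mean by piecewise smooth. It holds for networks with softplus, tanh or ReLU activations. It also holds for every semi-algebraic function [14], and hence for $h_{\rm PB}$ when the problem data are semi-algebraic.

**Theorem 1.** Let Assumption 1 hold. For every $T\ge1$ there is an open dense set $\mathcal R_T\subseteq\mathbb R^n$, each point of which is the final state of a $T$-step trajectory in which every $u(k)$ is a local minimiser of $\varphi_{x(k)}$. The same inputs remain local minimisers under sufficiently small changes of $x(0)$.

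*Proof.* For each vertex $\nu$ of $\mathcal U$, let
$$\mathcal E_\nu=\{\bar x\in\mathcal G\mid\nabla\hat h(\bar x)^\top B(u-\nu)\ge0\ \text{ for all }u\in\mathcal U\},$$
and let $\mathcal V_\nu$ be its interior. A linear function attains its minimum over $\mathcal U$ at a vertex, so the sets $\mathcal E_\nu$ cover $\mathcal G$. They are relatively closed in $\mathcal G$, so each $\mathcal E_\nu\setminus\mathcal V_\nu$ is nowhere dense. As there are finitely many vertices, $\bigcup_\nu\mathcal V_\nu$ is dense in $\mathbb R^n$.

Suppose that $f(x,\nu)\in\mathcal V_\nu$. For $u\in\mathcal U$ close to $\nu$, the segment from $f(x,\nu)$ to $f(x,u)$ lies in $\mathcal V_\nu$. The derivative of $\hat h$ along it is $\nabla\hat h^\top B(u-\nu)\ge0$. Thus $\nu$ is a local minimiser of $\varphi_x$.

Set $\mathcal R_0=\mathbb R^n$ and
$$\mathcal R_{k+1}=\bigcup_\nu\big(\mathcal V_\nu\cap f(\mathcal R_k,\nu)\big).$$
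Each map $f(\cdot,\nu)$ is a homeomorphism. If $\mathcal R_k$ is open and dense, the term indexed by $\nu$ is therefore open and dense in $\mathcal V_\nu$. By induction, every $\mathcal R_k$ is open and dense.

Tracing the definition backwards from a point of $\mathcal R_T$ gives a trajectory with vertex inputs and $x(k+1)\in\mathcal V_{u(k)}$ for all $k<T$. These are open conditions on $x(0)$. ∎

Theorem 1 yields a safety violation whenever all $T$-step predecessors of some non-empty open unsafe set lie in $\mathcal S_{\rm PB}$. This condition does not involve the regressor.

**Remark 1.** Suppose that for each edge direction $e$ of $\mathcal U$, the function $\nabla\hat h^\top Be$ is non-zero on a dense set. Shrinking $\mathcal G$ to the points where all these functions are non-zero makes $\nu$ the unique minimiser of the linearised objective. The local minimisers in Theorem 1 are then strict.

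The restriction to polytopes is exact within the semi-algebraic sets.

**Proposition 1.** Let $f(x,u)=x+u$, and let $\mathcal U$ be semi-algebraic but not a polytope. There are a quadratic regressor and a non-empty open set that contains no point $x+u$ with $u$ a local minimiser of $\varphi_x$.

*Proof.* The support function $\sigma(q)=\max_{u\in\mathcal U}q^\top u$ is semi-algebraic. It is therefore $C^2$ on an open dense set with finitely many components [14]. There, $\nabla\sigma(q)$ is the unique maximiser. If the Hessian vanished on this set, $\nabla\sigma$ would take finitely many values, and $\mathcal U$ would be their convex hull.

Hence there are vectors $q,e$ and constants $t_0,\kappa>0$ such that, for $|t|<t_0$, the function $\sigma$ is $C^2$ near $q+te$ and $g(t)=\sigma(q+te)$ satisfies $\kappa g''(t)>1$. The curve $w(t)=\nabla\sigma(q+te)$ lies in $\mathcal U$. It satisfies $e^\top w=g'$ and, by homogeneity of $\sigma$, $(q+te)^\top\dot w=0$.

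Take $\hat h(x)=-q^\top x-\frac\kappa2(e^\top x)^2$. Suppose that $u$ is a local minimiser of $\varphi_x$ and that $\theta=\kappa e^\top(x+u)$ lies in $(-t_0,t_0)$. By first-order optimality, $u$ maximises $(q+\theta e)^\top u$ over $\mathcal U$, so $u=w(\theta)$. Moreover,
$$\frac{d}{dt}\varphi_x(w(t))=-g''(t)\big[\kappa\big(e^\top x+g'(t)\big)-t\big].$$
The bracket vanishes at $t=\theta$ and is strictly increasing. So $\varphi_x(w(t))$ strictly decreases for $t>\theta$, a contradiction. The open set is $\{\bar x\mid\kappa|e^\top\bar x|<t_0\}$. ∎

### B. Choices Between Left and Right

We now drop Assumption 1 and impose a condition on the obstacle instead.

**Definition 2 (Fork).** A continuous path $\Gamma:[0,1]\to\mathbb R^n$ is a *fork* for a set $\mathcal O\subset\mathbb R^n$ if, for some $T$, there is a continuous real function $\vartheta$ on the $T$-step trajectories starting on $\Gamma$ such that:

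1. $\vartheta<0$ for all trajectories from $\Gamma(0)$, and $\vartheta>0$ for all trajectories from $\Gamma(1)$;
2. every trajectory with $\vartheta=0$ has a state in $\mathcal O$.

For a vehicle, $\vartheta$ is the lateral offset at which it passes the obstacle. A fork can lie entirely in $\mathcal S_{\rm PB}$, since each initial state may have its own way around.

Call $u\in\mathcal U$ *admissible* for a continuous function $g:\mathcal U\to\mathbb R$ if $g(u)\le g(u^\circ)+\eta$ for some local minimiser $u^\circ$ of $g$. Local minimisers can disappear as $g$ varies, but admissible inputs can be followed continuously.

**Lemma 2.** Let $\eta>0$, and let $(s,u)\mapsto g_s(u)$ be continuous on $[0,1]\times\mathcal U$. There is a continuous path $(s(t),u(t))$, $t\in[0,1]$, with $s(0)=0$ and $s(1)=1$, such that $u(t)$ is admissible for $g_{s(t)}$ for all $t$.

*Proof.* Let $\epsilon=\eta/5$. For continuous $g$ and $u\in\mathcal U$, let $C(g,u)$ be the connected component of
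$$\{u'\in\mathcal U\mid g(u')<g(u)+3\epsilon\}$$
that contains $u$. Since $\mathcal U$ is convex, this component is relatively open and path-connected. On its relative boundary, which may be empty, $g=g(u)+3\epsilon$. Call $u$ *deep* for $g$ if it minimises $g$ on $C(g,u)$.

*1) Every set $C(g,u)$ contains a deep point.* A minimiser $u'$ of $g$ on the closure of $C(g,u)$ does not lie on the boundary. Since $g(u')\le g(u)$, we have $C(g,u')\subseteq C(g,u)$. So $u'$ is deep.

*2) If $u$ is deep for $g$, and $\tilde g$ is continuous with $|\tilde g-g|\le\epsilon$, then every point of $C(\tilde g,u)$ is admissible for $\tilde g$.* Let $u^\circ$ minimise $\tilde g$ on the closure of $C(g,u)$. On the boundary, $\tilde g\ge g(u)+2\epsilon>\tilde g(u)$. Hence $u^\circ\in C(g,u)$, and $u^\circ$ is a local minimiser of $\tilde g$ on $\mathcal U$. As $u$ is deep,
$$\tilde g(u^\circ)\ge g(u^\circ)-\epsilon\ge g(u)-\epsilon\ge\tilde g(u)-2\epsilon.$$
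On $C(\tilde g,u)$ we thus have $\tilde g<\tilde g(u)+3\epsilon\le\tilde g(u^\circ)+\eta$.

*3) Construction of the path.* By uniform continuity, choose $0=s_0<\dots<s_r=1$ with $|g_s-g_{s_i}|\le\epsilon$ for $s\in[s_i,s_{i+1}]$. Start with a point $u_0$ that is deep for $g_0$.

Given a point $u_i$ that is deep for $g_{s_i}$, increase $s$ to $s_{i+1}$ while holding $u=u_i$. Then hold $s=s_{i+1}$ and move within $C(g_{s_{i+1}},u_i)$ to a deep point $u_{i+1}$, which exists by 1). By 2), all points on both pieces are admissible. ∎

**Theorem 2.** Let $\Gamma$ be a fork for $\mathcal O$. For every regressor, every $c_\Delta\in(0,1]$ and every $\eta>0$, there are an initial state on $\Gamma$, proposed inputs in $\mathcal U$ and outputs of a local solver for which Algorithm 1 modifies no proposal and the state enters $\mathcal O$.

*Proof.* We construct, for $k=0,\dots,T$, a continuous family of $k$-step trajectories $(x_s,u_s)$, $s\in[0,1]$, with two properties:

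- All trajectories start on $\Gamma$, with $x_0(0)=\Gamma(0)$ and $x_1(0)=\Gamma(1)$.
- Each input $u_s(j)$ is admissible for $\varphi_{x_s(j)}$.

For $k=0$, take $\Gamma$ itself. Given the family for $k$, apply Lemma 2 to $g_s=\varphi_{x_s(k)}$. For each $t$, extend the trajectory with parameter $s(t)$ by the input $u(t)$. This gives the family for $k+1$.

At $k=T$, the function $\vartheta$ changes sign along the family. Some member therefore has $\vartheta=0$ and enters $\mathcal O$. Propose its inputs, and let the solver return the local minimisers that make them admissible. By Lemma 1, all proposals are applied. ∎

The set $\mathcal O$ does not depend on $\eta$. The violation therefore persists as the tolerance and the approximation error tend to zero, which excludes an ISS bound in these quantities.

**Remark 2.** The predictive filter of [1] avoids both obstructions once it has an initial plan of zero cost in (2). Shifting this plan and appending a terminal input gives another such plan. Any solver that falls back on the shifted plan keeps the state in $\mathcal X$.

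## V. EXAMPLES

### A. Linear System

Let $x=(z,y)\in\mathbb R\times\mathbb R^m$ and
$$z(k+1)=e^{-\tau}z(k),\qquad y(k+1)=y(k)+\tau u(k),\tag{5}$$
with sampling time $\tau=1/(4J)$ for an integer $J\ge1$. The set $\mathcal U$ contains the unit ball and lies in the ball of radius $R$, both centred at the origin. The state drifts towards $z=0$, past the obstacle
$$\mathcal O=\{(z,y)\mid|z-1|<\tfrac14,\ \|y\|<\tfrac14\}.$$
We use
$$c_x(x)=\big(\tfrac14-\max\{|z-1|,\|y\|\},\ \ \|x\|-6-2R\big),\qquad h_f(x)=4\|x\|^2-1,$$
any tightenings with $\Delta_{N-1}\le1/12$, and any horizon $N\ge(3+2R)/\tau$. Moving $y$ towards zero at unit speed, without overshoot, is a continuous feedback that decreases $\|x\|$ for $x\ne0$. Since $c_x\le-\frac14\mathbf 1$ on $\{h_f\le0\}$, the function $h_f$ is a valid terminal barrier function.

**Lemma 3.** The set $\Omega=\{(z,y)\mid2\le z\le5,\ \|y\|\le2R\}$ is contained in $\mathcal S_{\rm PB}$.

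*Proof.* If $\|y\|<1/3$, move $y$ radially outwards at unit speed until $\|y\|=1/3$, shortening the last step. While $\|y(k)\|<1/3$, we have $\tau k<1/3$ and so $z(k)>2e^{-1/3}>4/3$. Next hold $y$ until $z\le1/2$. Then move $y$ to zero and keep it there.

This takes time at most $\ln10+2R+2\tau\le\tau N$. Throughout, $c_x\le-\frac1{12}\mathbf 1$, and the final state satisfies $h_f\le0$. ∎

**Corollary 1.** Let $\mathcal U$ be a polytope, and let $\hat h$ be any piecewise smooth regressor, for example $h_{\rm PB}$. Run Algorithm 1 with any $c_\Delta$, any $\eta\ge0$ and a descent solver started at the proposed input. Every point of an open dense subset of $\mathcal O$ is reached from some state in $\mathcal S_{\rm PB}$, under proposals that the filter never modifies.

*Proof.* Apply Theorem 1 with $T=4J$. A trajectory that ends in $\mathcal O$ has $z(0)\in(\frac34e,\frac54e)\subset[2,5]$ and $\|y(0)\|\le\frac14+R$. It thus starts in $\Omega$. The claim follows from Lemmata 1 and 3. ∎

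The violation comes arbitrarily close to the full obstacle depth $1/4$, for every $J$ and every horizon allowed above. A round input set behaves differently.

**Proposition 2.** Let $m\ge2$, and let $\mathcal U$ be the unit ball. No continuous state feedback keeps all trajectories from $\Omega$ out of $\mathcal O$. However, Algorithm 1 does so for all proposals and any local solver if $c_\Delta=1$, $\eta\le\tau/5$ and
$$\hat h(z,y)=\tfrac13(1-|z-1|)-\|y\|.\tag{6}$$

*Proof.* Fix $z(0)=e$ and a continuous feedback. The map $y(0)\mapsto y(0)-y(4J)$ sends the unit ball continuously into itself. At a Brouwer fixed point, $x(4J)=(1,0)\in\mathcal O$.

With (6), problem (3) maximises $\|y+\tau u\|^2$. This function is strictly convex, so its local maximisers lie on the unit sphere. There it agrees with an affine function. Since $m\ge2$, every local maximiser is global and increases $\|y\|$ by $\tau$.

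Let $\hat h(x)\le0$ and $z^+=e^{-\tau}z$. If $z^+\notin(0,2)$, then $\varphi_x(u^\circ)\le-\tau$. Otherwise $|z-z^+|\le2(e^\tau-1)\le2.4\tau$, and so $\varphi_x(u^\circ)\le\hat h(x)+0.8\tau-\tau\le-\tau/5$. Hence $\{\hat h\le0\}$ is invariant. This set contains $\Omega$ and is disjoint from $\mathcal O$. ∎

By Corollary 1, replacing the ball by any circumscribed polytope, however close, destroys this guarantee for every piecewise smooth regressor.

### B. Random Restarts

Consider (5) with $m=1$ and $\mathcal U=[-1,1]$, and fix $z(0)\in[2,5]$. Let $M$ be the first time at which $z(M)<5/4$, so that $z(M)\in(\frac34,\frac54)$. Moving sideways by $1/4$ takes $J$ steps. Hence
$$T=M-J$$
is the last time before the obstacle at which a state with $y=0$ can still avoid it. Since $\tau M>\ln1.6$, we have $T>0.22/\tau$.

At each call, the solver draws $K$ independent uniform guesses from $\mathcal U$. From each guess it follows a path of strict descent as far as possible, and it returns the best endpoint. Ties are broken by a fixed rule. Let $P(\hat h)$ be the supremum, over $|y(0)|\le2$ and all proposal sequences, of the probability of entering $\mathcal O$. All these initial states lie in $\mathcal S_{\rm PB}$ by Lemma 3.

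**Theorem 3.**

1. For every regressor, every $c_\Delta\in(0,1]$ and every $\eta\ge0$,
$$P(\hat h)\ge\Big[2^{-(T+1)(T+2)/2}\,(3T+3)^{-(T+1)}\Big]^K.$$
This also holds if descents are stopped early or omitted.
2. For $c_\Delta=1$ and $\eta=0$, there is a regressor with $P(\hat h)\le2^{-KT(T+1)/2}$.

*Proof.* Use the coordinate $Y=y/\tau$. The successors of $Y$ form the window $[Y-1,Y+1]$, and we identify inputs with points of this window.

*1) Lower bound.* Define
$$\zeta_k=\frac{2^{k-T}}{3T+3},\qquad L_k=\frac{k\,2^{k-1-T}}{T+1}.$$
Then $L_0=0$, $L_{k+1}=2L_k+3\zeta_k$ and $L_{T+1}=1$.

Call $Y$ *$k$-attainable* if there are $Y(0)\in\mathbb R$ and $k$ fixed proposals in $\mathcal U$ that lead to $Y$ and are all applied with probability at least $\prod_{i<k}(\zeta_i/2)^K$. We show by induction that, for $k\le T+1$, every closed interval of length $L_k$ contains a $k$-attainable point. Every point is $0$-attainable.

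Let $I$ be a closed interval of length $L_{k+1}\le1$, and let $g(Y)=\hat h(z(k+1),\tau Y)$. Divide $I$ into a middle part of length $\zeta_k$ and two flanks of length $L_k+\zeta_k$. There are three cases.

- *The function $g$ is strictly decreasing on the right flank $[b,b+\zeta_k+L_k]$.* Choose a $k$-attainable $Y$ with $Y+1\in[b+\zeta_k,b+\zeta_k+L_k]$, and propose $u_{\rm p}=1$. The window contains $[b,Y+1]$. A descent from $(b,b+\zeta_k)$ can only move to the right. It ends in $(b,Y+1]$, at a value of at least $g(Y+1)$.
- *The function $g$ is strictly increasing on the left flank.* The argument is symmetric.
- *Neither holds.* Choose any $k$-attainable $Y\in I$. Its window contains $I$. Propose the input that leads to a minimiser of $g$ on $I$. A descent from the middle part cannot traverse a whole flank. It ends in $I$, at a value of at least $\min_Ig$.

In each case the proposal leads into $I$. By Lemma 1, it is applied whenever all $K$ guesses fall into a specified interval of length $\zeta_k$. This event has probability $(\zeta_k/2)^K$ and is independent of the past, which completes the induction.

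Now take a $(T+1)$-attainable point in $[-\frac12,\frac12]$. Its initial state satisfies $|y(0)|\le\tau(T+\frac32)\le\ln4+\frac32\tau<2$. Whatever inputs follow, $|Y(M)|\le\frac12+J-1<J$, so $x(M)\in\mathcal O$. The product $\prod_{k=0}^T(\zeta_k/2)^K$ is the stated bound.

*2) Upper bound.* For $1\le k\le T+1$, let $\Lambda_k=1+2^{k-T}\mathbb Z$ and set
$$\hat h(z(k),\tau Y)=1+\operatorname{dist}(Y,\Lambda_k).$$
For $z\le z(T+2)$, set $\hat h(z,\tau Y)=e^{-|Y|}$. Interpolate linearly in $z$ between these slices, and extend constantly for $z\ge z(1)$. As $\hat h>0$, every applied input satisfies $\varphi_x(u)\le\varphi_x(u^\circ)$.

Consider step $k\le T$. If one descent ends on $\Lambda_k$, then $Y(k)\in\Lambda_k$. A descent that ends elsewhere stops at an end of the window, and it must have started within half a lattice spacing of that end. Each guess does so with probability at most $2^{k-T-1}$. Conditionally on the past, $Y(k)\notin\Lambda_k$ thus has probability at most $2^{-K(T+1-k)}$.

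Suppose that $Y(k)\in\Lambda_k$ for some $k\le T$. Both ends of its window then lie in $\Lambda_k$, which consists of the zeros and the peaks of $\operatorname{dist}(\cdot,\Lambda_{k+1})$. A peak is not a local minimiser on the window. Every descent therefore ends on $\Lambda_{k+1}$, and $Y(k+1)\in\Lambda_{k+1}$ with certainty.

Consequently, $Y(T+1)$ is an odd integer except with probability at most
$$\prod_{k=1}^T2^{-K(T+1-k)}=2^{-KT(T+1)/2}.$$
Once $|Y|\ge1$, the function $e^{-|Y|}$ is strictly monotone on the window, and $|Y|$ grows by one at each step. Hence $|Y(k)|\ge k-T\ge J$ for all $k\ge M$, and the obstacle is avoided. ∎

The regressor in part 2 leaves the proposing controller almost no freedom. Its purpose is to show that the leading term $KT^2/2$ in the exponent is exact.

**Remark 3.** A regressor with a single ridge does much worse. Take (6) with $m=1$, the initial value $y(0)=\tau/2$ and the line-following controller $u_{\rm p}=-\operatorname{sign}y$. Unfiltered, $y$ alternates between $\pm\tau/2$. Each proposal is a strict local minimiser that attracts one quarter of the guesses, so $P(\hat h)\ge4^{-K(T+1)}$.

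For the same regressor and controller, descent from the proposed input leads to a collision with certainty. In contrast, complete descent from $u=0$ always finds a global minimiser.

### C. Nonlinear System

The car of [3, Section VI-B] has the state $(p_x,p_y,\psi,v,\delta)$ and the dynamics
$$\begin{aligned}p_x^+&=p_x+T_sv\cos\psi,&p_y^+&=p_y+T_sv\sin\psi,&\psi^+&=\psi+T_s\tfrac vl\tan\delta,\\ v^+&=v+T_su_0,&\delta^+&=\delta+T_su_1.\end{aligned}$$
We keep its parameters: $l=0.09$, $T_s=0.02$, $u_0\in[-5,2]$, $|u_1|\le2.8$, $|\delta|\le0.75$, $N=50$ and $\Delta_j=10^{-4}j$. As in [3], the terminal constraint is standstill within the tightened constraints, and the remaining state bounds are taken to be inactive.

We place one obstacle, with the constraint
$$0.06^2-(p_x-0.41)^2-p_y^2\le0.$$
All trajectories below have $|\delta|<0.51$, where the dynamics are continuous.

**Corollary 2.** For every regressor, every $c_\Delta\in(0,1]$ and every $\eta>0$, Algorithm 1 with a local solver admits a closed-loop trajectory that starts in $\mathcal S_{\rm PB}$ at 3 m/s, has no filter intervention, and comes within 3.4 cm of the centre of the obstacle in at most nine steps.

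*Proof.* Let $\Gamma$ traverse the states $(0,p_y,0,3,0)$ with $-0.6\le p_y\le0.6$.

*1) The path lies in $\mathcal S_{\rm PB}$.* By symmetry, let $p_y(0)\ge0$. At constant speed, apply $u_1=2.8$ for five steps and $u_1=-2.8$ for five steps. Then brake with $u_0=-5$ for 30 steps and remain at rest.

Along this plan, $0\le\delta\le0.28$ and $\delta\le\tan\delta\le1.03\,\delta$. Hence $0\le\psi<1$, so $p_y$ is non-decreasing. Furthermore,
$$(\psi(2),\dots,\psi(7))\ge(0.037,\ 0.112,\ 0.224,\ 0.373,\ 0.560,\ 0.709).$$
Summing $0.06\sin\psi(k)$ gives $p_y(6)\ge0.043$, $p_y(7)\ge0.075$ and $p_y(8)\ge0.11$. Together with $p_x(k)\le0.06k$, this verifies the tightened constraint:

| Step $k$ | Squared distance to the centre, at least | $0.06^2+\Delta_k$, at most |
|---|---|---|
| 0 to 5 | 0.0121 | 0.0041 |
| 6 | 0.0043 | 0.0042 |
| 7 | 0.0056 | 0.0043 |
| 8 to 50 | 0.0121 | 0.0086 |

*2) The path is a fork.* For arbitrary inputs in $\mathcal U$, we have $|\delta(k)|\le0.056k$ and
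$$0.06-0.002k\le T_sv(k)\le0.06+0.0008k.$$
Therefore $|\psi(k)|\le\sum_{i<k}(0.06+0.0008i)\tan(0.056i)/0.09$. For $k=0,\dots,8$, these sums are bounded by
$$\bar\psi=(0,\ 0,\ 0.04,\ 0.12,\ 0.24,\ 0.40,\ 0.60,\ 0.85,\ 1.15).$$
So $p_x$ strictly increases during the first nine steps, and
$$p_x(9)\ge\sum_{k=0}^8(0.06-0.002k)\cos\bar\psi_k>0.411.$$

The polygonal line through the positions at times $0,\dots,9$ thus crosses $p_x=0.41$ exactly once. Let $\vartheta$ be the value of $p_y$ at this crossing. It depends continuously on the trajectory.

The line has length less than $0.57$, so $\vartheta$ has the required signs at the two ends of $\Gamma$. If $\vartheta=0$, the line passes through the centre of the obstacle. Each of its segments has length at most $0.0664$, so some sampled position lies within $0.0332$ of the centre.

Theorem 2, applied to the set of states with such a position, completes the proof. ∎

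## VI. CONCLUSION

The ISS guarantee of the approximate PCBF filter does not extend to arbitrary local solutions of its online problem, and changing the regressor cannot in general repair this. Polytopic input constraints and choices between left and right each give an obstruction, under the conditions of Theorems 1 and 2. In the planar example, uniformly random restarts reduce the risk at a rate that we determined exactly to leading order, but they never remove it.

A guarantee for local solvers therefore needs further information, such as a stored plan or a verified initialisation rule. It remains open which initialisation rules suffice for general systems, and what the optimal restart rate is for several inputs.

## REFERENCES

[1] K. P. Wabersich and M. N. Zeilinger, "Predictive control barrier functions: Enhanced safety mechanisms for learning-based control," *IEEE Trans. Autom. Control*, vol. 68, no. 5, pp. 2638–2651, 2023.

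[2] A. Didier, R. C. Jacobs, J. Sieber, K. P. Wabersich, and M. N. Zeilinger, "Approximate predictive control barrier functions using neural networks: A computationally cheap and permissive safety filter," in *Proc. European Control Conf.*, 2023. arXiv:2211.15104.

[3] A. Didier and M. N. Zeilinger, "Approximate predictive control barrier function for discrete-time systems," arXiv:2411.11610, 2024.

[4] P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings, "Suboptimal model predictive control (feasibility implies stability)," *IEEE Trans. Autom. Control*, vol. 44, no. 3, 1999.

[5] M. D. Kvalheim and D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," *J. Geometric Mechanics*, vol. 14, no. 4, 2022.

[6] L. R. Marino, "General theory of metastable operation," *IEEE Trans. Computers*, vol. C-30, no. 2, 1981.

[7] L. Lamport, "Buridan's principle," *Foundations of Physics*, vol. 42, 2012.

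[8] R. G. Sanfelice, M. J. Messina, S. E. Tuna, and A. R. Teel, "Robust hybrid controllers for continuous-time systems with applications to obstacle avoidance and regulation to disconnected set of points," in *Proc. American Control Conf.*, 2006.

[9] M. F. Reis, A. P. Aguiar, and P. Tabuada, "Control barrier function-based quadratic programs introduce undesirable asymptotically stable equilibria," *IEEE Control Systems Letters*, vol. 5, no. 2, 2021.

[10] F. E. Browder, "On continuity of fixed points under deformations of continuous mappings," *Summa Brasiliensis Mathematicae*, vol. 4, 1960.

[11] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," in *Proc. Conf. on Learning Theory*, 2016.

[12] J. Guddat, F. Guerra Vazquez, and H. Th. Jongen, *Parametric Optimization: Singularities, Pathfollowing and Jumps*. Teubner and Wiley, 1990.

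[13] Z. Feng, A. F. Sahin, S. Thorup, and S. Bansal, "Gradient-free neural Hamilton-Jacobi reachability for scalable safety-critical control," arXiv:2609.14087, 2026.

[14] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
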